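# Attaining the quantum Cramér–Rao bound with LOCC in the interior of the separable states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distant laboratories share $N$ copies of a finite dimensional mixed state. Each may act collectively on its own $N$ systems, and they may communicate classically (LOCC). Whether they can attain the quantum Cramér–Rao bound as $N\to\infty$ is decided for two problems, at every state in the interior of the set of fully separable states. For a one-parameter model, the bound is attained if and only if the symmetric logarithmic derivative passes a finite algebraic test on one copy. For the spectrum, it is attained if and only if the eigenbasis can be measured by LOCC on one copy. Otherwise a fixed amount of Fisher information per copy is lost, for any number of copies and rounds. At invertible distillable states both bounds are always attained. This settles both problems for two qubits, and for a qubit and a qutrit, whenever the state and its partial transpose are invertible.

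## 1. Introduction

When a mixed state is shared by distant laboratories, it is hard to tell how much precision is lost by leaving its parts where they are. Ballester (2006) proved that the spectrum of a density matrix can be estimated at the quantum Cramér–Rao bound (QCRB) with local operations and classical communication (LOCC). His method is to find the eigenbasis roughly and then measure in it. There, "local" refers to the copies. Here it refers to the laboratories, so the measurement in the eigenbasis may be unavailable. In exchange, each laboratory may process all its copies together.

Two cases are well understood. Zhou, Zou and Jiang (2020) showed that LOCC on a single copy attains the QCRB for one-parameter families of pure states, and of rank two states with fixed eigenvectors. They also gave a mixed counterexample for one copy. Matsumoto (2007) allowed many copies and showed that LOCC is then asymptotically optimal for entangled bipartite pure states. He also reduced families of product states to independent local measurements. To my knowledge, no criterion is available for general mixed families with many copies.

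The question includes two standard problems:

- Estimation of the spectrum of a shared state.
- Estimation of a depolarizing channel by a distant sender and receiver. The version in which a reference system can be measured together with the output was treated by Sasaki, Ban and Barnett (2002) and by Fujiwara and Imai (2003).

In this paper a necessary and sufficient condition is proved for states in the interior of the fully separable set. It covers every one-parameter model, and also the spectrum. The main work is the impossibility half. It cannot be obtained by relaxing LOCC to separable or positive partial transpose measurements, since these attain the bound in some of the excluded cases (section 7).

Two known ideas enter the proof. Slowing an LOCC protocol down and stopping it when it has learned a little is due to Bennett et al. (1999); see also Kleinmann, Kampermann and Bruß (2011) and Childs et al. (2013). Controlling correlations by disclosing a random set of variables is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). The new step is to stop each copy at its own time and to prove that the resulting losses add up, even for collective operations.

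Section 2 gives the definitions. Section 3 describes two strategies and states the main result (theorem 3). Section 4 bounds the loss by a classical quantity. Section 5 explains the idea of the proof, and section 6 carries it out. Section 7 contains the applications.

## 2. Preliminaries

There are $m\ge2$ laboratories, and one copy lives on the finite dimensional space $\mathcal H=\mathcal H_1\otimes\dots\otimes\mathcal H_m$. A state is *separable* if it is a mixture of product states. Let $\mathcal S^\circ$ be the interior of the separable states among the Hermitian operators of trace one. It contains the maximally mixed state, and its elements are invertible. The norm $\|\cdot\|$ is the Hilbert–Schmidt norm, and $\operatorname{Im}Z=(Z-Z^\dagger)/2i$.

An *LOCC measurement* $M=\{M_\xi\}$ on $N$ copies has any finite number of rounds. In each round one laboratory applies an instrument with finitely many outcomes to its $N$ systems and its private ancillas, and broadcasts the outcome. The result $\xi$ is the transcript. For each partial transcript, the sum of $M_\xi$ over its continuations is a tensor product of positive operators, one for each laboratory. A message changes only the factor of its sender.

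Let $\rho(\theta)$ be a continuously differentiable family of invertible states with $n$ real parameters. The symmetric logarithmic derivatives (SLD) $\lambda_\nu$ and the quantum Fisher information $H$ are given by
$$
\partial_\nu\rho=\tfrac12(\rho\lambda_\nu+\lambda_\nu\rho),\qquad H_{\nu\nu'}=\operatorname{Re}\operatorname{tr}(\rho\lambda_\nu\lambda_{\nu'}).
$$
The Fisher information of a measurement on $\rho(\theta)^{\otimes N}$ satisfies $I(\theta,M)\le NH(\theta)$ (Braunstein and Caves 1994). It will be said that **LOCC attains the QCRB at $\theta$** if there are LOCC measurements $M_N$ with
$$
I(\theta,M_N)/N\to H(\theta).
$$
As usual in local estimation theory, $M_N$ may depend on $\theta$.

For a Hermitian operator $G$ on $\mathcal H$, write $\mathbf G=\sum_{i=1}^NG^{(i)}$ for its sum over the copies. If a real number $g_\xi$ is reported as the value of $\mathbf G$, the squared error in the sense of Ozawa (2003) is
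$$
\mathcal E(G,g)=\sum_\xi\big\|M_\xi^{1/2}(\mathbf G-g_\xi)(\rho^{\otimes N})^{1/2}\big\|^2 .
$$
Its square root obeys the triangle inequality in $(\mathbf G,g)$. If $p_\xi$ are the outcome probabilities, then
$$
\mathcal E(\lambda_\nu,g)=NH_{\nu\nu}-2\sum_\xi g_\xi\,\partial_\nu p_\xi+\sum_\xi g_\xi^2p_\xi,
$$
and therefore
$$
\min_g\mathcal E(\lambda_\nu,g)=NH_{\nu\nu}-I_{\nu\nu}.\tag{1}
$$
Thus the QCRB is attained exactly when all the SLD can be measured together with $\mathcal E=o(N)$.

Call an operator *additive* if it is a sum of terms that each act in one laboratory. The *interaction part* $G^\circ$ is $G$ minus its orthogonal projection onto the additive operators.

**Definition.** Hermitian operators $G_1,\dots,G_n$ are *locally reducible* if one of the following holds.

1. All $G_\nu^\circ$ vanish.
2. Some laboratory has a projector $P\ne0,1$ that commutes with every $G^\circ_\nu$, the restrictions of the $G_\nu^\circ$ to the range of $P$ are locally reducible, and so are their restrictions to the range of $1-P$.

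Both ranges are tensor products of smaller dimension, so the recursion ends. For two qubits, a single $G$ is locally reducible exactly when the $3\times3$ matrix $\operatorname{tr}(G\,\sigma_a\otimes\sigma_b)$ has rank at most one.

## 3. Estimation strategies

**Lemma 1.** *If a single operator $G$ is locally reducible, then for every state $\rho$ there are LOCC measurements with $\mathcal E(G,g)=O(N^{2/3})$.*

*Proof.* The definition gives a binary tree of product subspaces and a decomposition $G=T_1+\dots+T_L$. Each $T_s$ is supported on the subspace of one node, and on that subspace it acts in a single laboratory. List the terms node by node, with parents before children.

The laboratory in charge of $T_s$ keeps a pointer with canonical variables $\hat q_s,\hat p_s$. It starts in a centred minimum uncertainty Gaussian state with position spread $\delta$. The nodes are visited in order. At each node, every term $T_s$ of that node is applied as $\exp(-i\hat p_s\mathbf T_s/\sqrt N)$. This is a local operation, because it is already known which copies lie in the subspace of the node and which are orthogonal to it. The projector $P$ of the node, if there is one, is then measured on the former copies and the results are broadcast.

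Each of these measurements commutes with all later operations. The pointers therefore have the same statistics as if only the product $U$ of the unitaries had been applied. Put
$$
K_s=\sum_{s'>s}i[T_s,T_{s'}],\qquad \kappa_s=\operatorname{tr}\rho K_s .
$$
Pointer $s$ is read in the quadrature $\hat q_s-\kappa_s\hat p_s$, and $g$ is $\sqrt N$ times the sum $Y$ of the readings. Taylor expansion on each copy gives
$$
U^\dagger YU-\frac{\mathbf G}{\sqrt N}=\sum_s\hat q_s+\sum_s\hat p_s\Big(\frac{\mathbf K_s}N-\kappa_s\Big)+O\Big(\frac{|\hat p|^2}{\sqrt N}\Big),
$$
where the remainder is bounded in operator norm for each value of $\hat p$. The mean square of the left side is $\mathcal E/N$. Hence
$$
\sqrt{\mathcal E/N}=O(\delta+\delta^{-1}N^{-1/2}+\delta^{-2}N^{-1/2}),
$$
and one takes $\delta=N^{-1/6}$. Rounding the readings to finitely many values changes the error arbitrarily little. ∎

The collective operations matter here. The operator $\sigma_x\otimes1+1\otimes\sigma_x+\sigma_z\otimes\sigma_z$ is locally reducible. It has simple eigenvalues and entangled eigenvectors, so LOCC on one copy cannot measure it without error.

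Call $\rho$ *distillable* if, for each $k\ne1$, LOCC on a fixed number of copies gives laboratories $1$ and $k$ an EPR pair with fidelity above $0.9$. For $m=2$ this is the usual notion. The next lemma is assembled from known tools. The idea of paying for communication with the entanglement in the copies comes from Matsumoto (2007).

**Lemma 2.** *If $\rho$ is distillable and $G_1,\dots,G_n$ commute, there are LOCC measurements with $\mathcal E(G_\nu,g_\nu)=O(N^{3/4})$ for all $\nu$.*

*Proof.* Set aside $\lceil N^{3/4}\rceil$ copies. By twirling and hashing (Bennett et al. 1996) they yield $\Omega(N^{3/4})$ EPR pairs between laboratory 1 and each other laboratory, with error exponentially small in $N^{3/4}$.

In a common eigenbasis of the $G_\nu$, the other copies form a classical list. Laboratory 1 can query it coherently, as in Buhrman, Cleve and Wigderson (1998). It teleports an index $i$ and a buffer to each laboratory in turn, which swaps its part of copy $i$ into the buffer and returns both. Laboratory 1 writes down the eigenvalue to $O(\log N)$ bits, and the swaps are undone. One query uses $O(\log N)$ pairs.

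By Kothari and O'Donnell (2023, theorem 1.1), $O(Q\log N)$ queries give the mean of a list to within its standard deviation divided by $Q$, except with probability $N^{-2}$. Take $Q=\lceil N^{2/3}\rceil$ and clip the result to the possible range. The pairs suffice for large $N$. With perfect pairs the measurement is diagonal in the eigenbasis and gives the sum of the list with root mean square error $O(N^{1/3})$. The imperfection of the pairs adds $o(1)$. Replacing the contribution of the copies set aside by its mean adds $O(N^{3/8})$. ∎

The main result is that, inside the separable set, the condition of lemma 1 is necessary.

**Theorem 3.** *Let $\rho(\theta_0)\in\mathcal S^\circ$. If the SLD at $\theta_0$ are not locally reducible, there are $\gamma>0$ and a neighbourhood of $\theta_0$ on which*
$$
\operatorname{tr}\big[H(\theta)-I(\theta,M)/N\big]\ge\gamma\tag{2}
$$
*for every $N$ and every LOCC measurement $M$. In particular, for a one-parameter model, LOCC attains the QCRB at $\theta_0$ if and only if its SLD at $\theta_0$ is locally reducible.*

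Since (2) is uniform near $\theta_0$, the van Trees inequality (Gill and Levit 1995) turns it into a gap in the local asymptotic minimax mean square error, for biased estimators too.

## 4. The error in terms of hidden labels

Put $G_\nu=\lambda_\nu(\theta_0)$, and suppose these operators are not locally reducible. From now on $C$ denotes positive constants that depend only on $\rho(\theta_0)$ and the $G_\nu$. The aim is to show that
$$
\sum_\nu\mathcal E(G_\nu,g_\nu)\ge N/C\tag{3}
$$
for every $\rho$ near $\rho(\theta_0)$, every LOCC measurement and all $g_\nu$.

**An irreducible block.** As long as a nontrivial local projector commutes with all interaction parts, pass to one of its two blocks on which the restricted operators are still not locally reducible. This ends at a subspace $\mathcal K=\bigotimes_k\mathcal K_k$ with
$$
G_\nu\psi=A_\nu\psi+\Gamma_\nu\psi\qquad(\psi\in\mathcal K).\tag{4}
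$$
Here $A_\nu$ is additive on $\mathcal H$ and need not preserve $\mathcal K$. The $\Gamma_\nu$ are Hermitian operators on $\mathcal K$, equal to their own interaction parts and not all zero. No nontrivial local projector commutes with all of them. Consequently
$$
\|b\|^2\le C\sum_\nu\|[b,\Gamma_\nu]\|^2\tag{5}
$$
for every traceless Hermitian $b$ on one factor $\mathcal K_k$.

**Labels.** Let $\omega_0$ be the maximally mixed state on $\mathcal K$. For small $w_0>0$, the operator $(\rho(\theta_0)-w_0\omega_0)/(1-w_0)$ lies in $\mathcal S^\circ$. It is therefore interior to the convex hull of finitely many invertible product states. So every nearby $\rho$ can be written as
$$
\rho=\sum_{c\ge0}w_c\,\omega_c,\qquad\omega_c=\bigotimes_k\alpha_c^k ,
$$
where $w_0$ and the finitely many $\omega_c$ are fixed, and $\omega_c$ is invertible for $c\ne0$.

Next write each $\alpha^k_c$ as the uniform average of finitely many states $\alpha^k_{c,x}$ that span all operators on its support and satisfy
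$$
\tfrac12\alpha^k_c\le\alpha^k_{c,x}\le\tfrac32\alpha^k_c .\tag{6}
$$
Small perturbations with both signs along a basis of traceless Hermitian operators will do. For a one dimensional support, take the state itself.

Thus $\rho^{\otimes N}$ can be prepared as follows. Each copy $j$ receives a *coarse label* $c_j$, and then independent uniform *fine labels* $x_j^k$, one for each laboratory. The state prepared is $\Omega=\bigotimes_{j,k}\alpha^k_{c_j,x_j^k}$. Copy $j$ is called *marked* if $c_j=0$. The labels are used only in the analysis.

Define the complex random variables
$$
u_\nu=\frac{\operatorname{tr}(M_\xi\mathbf G_\nu\Omega)}{\operatorname{tr}(M_\xi\Omega)} .
$$
The error is linear in the $N$-copy state. The Cauchy–Schwarz inequality, applied to $M_\xi^{1/2}\Omega^{1/2}$ and $M_\xi^{1/2}(\mathbf G_\nu-g_{\nu,\xi})\Omega^{1/2}$, therefore gives
$$
\mathbb E\,|u_\nu-g_{\nu,\xi}|^2\le\mathcal E(G_\nu,g_\nu).\tag{7}
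$$

**Reading the transcript slowly.** One may assume that all transcripts have $R$ messages. Imagine an observer who knows the coarse labels and learns the messages in order. A message $y$ is shown to the observer through a standard Brownian motion $X_v$, $0\le v<\infty$, with one coordinate for each possible message and unit drift in coordinate $y$. The likelihood of a candidate $y'$ is proportional to $\exp X_{v,y'}$. After normalization these likelihoods are continuous and converge to the indicator of $y$.

Rescale time so that each message takes one unit. Let $\mathcal F_t$, $0\le t\le R$, be the observer's knowledge, and let $\ell_t(\xi)$ be the likelihood of the record given $\xi$. Only one laboratory speaks at a time, so
$$
M_t=\sum_\xi\ell_t(\xi)M_\xi=\bigotimes_kM_t^k
$$
is a product of positive operators. Up to a scalar, it is continuous in $t$ and starts at the identity.

Given $\mathcal F_t$, the transcript and the fine labels have probability proportional to $\ell_t(\xi)\operatorname{tr}(M_\xi\Omega)$. Two facts follow.

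- Given $\mathcal F_t$, the fine labels of different laboratories are independent.
- If some fine labels are disclosed as well, the conditional mean of $u_\nu$ is
$$
\frac{\operatorname{tr}(M_t\mathbf G_\nu\overline\Omega)}{\operatorname{tr}(M_t\overline\Omega)},\tag{8}
$$
where $\overline\Omega$ is $\Omega$ with each undisclosed factor replaced by its average.

By optional stopping, both facts hold at stopping times. The disclosed set may depend on $\mathcal F_t$ and on independent randomness.

## 5. Heuristic argument

This section only motivates the proof. Since $g_{\nu,\xi}$ is real, (7) says that a good measurement keeps $\operatorname{Im}u_\nu$ much smaller than $\sqrt N$.

Consider a marked copy at the moment when the protocol has learned a little about it. The effect of the protocol on that copy has the form $\bigotimes_k(1+b_k)$, with the $b_k$ of size $\eta$. The labels of the copy then enter $\operatorname{Im}u_\nu$ through $\sum_k[b_k,\Gamma_\nu]$. The $b_k$ of different laboratories are uncorrelated, so by (5) this has size $\eta$. If the copies contribute orthogonally, the error is of order $N\eta^2$.

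With collective operations, the terms of $\mathbf G_\nu$ that belong to other copies might cancel this contribution. To cancel an interaction, however, they need correlations between copies in two laboratories at once. These enter as a product, which should be of higher order in $\eta$. The product will be controlled by disclosing a random fraction of the labels, chosen separately for each laboratory.

## 6. Rigorous argument

### 6.1. Some intermediate results

Fix a marked copy $i$, a laboratory $k$, and a set $S$ of other copies. Let $\Omega^k_S$ be the state of the other $N-1$ systems of that laboratory, with the fine labels in $S$ disclosed and the rest averaged. Define a positive operator $a_k(S)$ on $\mathcal K_k$ by
$$
\operatorname{tr}[a_k(S)\sigma]=\frac{\operatorname{tr}[M^k_t(\sigma\otimes\Omega^k_S)]}{\operatorname{tr}[M^k_t(\alpha^k_0\otimes\Omega^k_S)]},\qquad b_k(S)=a_k(S)-1,
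$$
where $\sigma$ ranges over the operators on $\mathcal K_k$ and stands in the place of copy $i$. The operator $b_k(S)$ is traceless and bounded by $C$.

The number $\operatorname{tr}[a_k(S)\alpha^k_{0,x}]$ is the ratio of the posterior to the prior probability that $x_i^k=x$. Hence, given $\mathcal F_t$, the operator $a_k(S)$ is a martingale as $S$ grows. Put
$$
V_i(t)=\sum_k\mathbb E\big[\|b_k(S)\|^2\,\big|\,\mathcal F_t\big],
$$
where $S$ contains each other copy independently with probability $1/2$. The function $V_i$ is continuous and starts at zero. For $0<\eta<1$, let $\tau_i$ be the first time at which $V_i=\eta^2$, or $R$ if there is none.

Write $j\prec i$ if $j$ is marked and $(\tau_j,j)$ precedes $(\tau_i,i)$ lexicographically. This is decided by $\mathcal F_{\tau_i}$. Take variables $U_j^k$ that are uniform on $[0,1]$ and independent of each other and of everything else. For $r\in[0,\frac34]^m$ put
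$$
S_k=\big\{j\ne i:\ U_j^k\le r_k+\tfrac14\,\mathbf 1_{j\prec i}\big\}.
$$
From now on $t=\tau_i$, $a_k=a_k(S_k)$ and $b_k=b_k(S_k)$. The functions
$$
f_k(r_k)=\mathbb E\big[\|b_k\|^2\,\big|\,\mathcal F_{\tau_i}\big]
$$
are nondecreasing polynomials, bounded by $C$ on $[0,\frac34]$. Comparing the probabilities of disclosure gives
$$
\sum_kf_k(\tfrac14)\le V_i(\tau_i)\le\eta^2,\qquad V_i(\tau_i)\le\sum_kf_k(\tfrac12).\tag{9}
$$

Let $\Omega'=\bigotimes_k\Omega^k_{S_k}$. Define operators on $\mathcal K$ by
$$
E=\bigotimes_ka_k,\qquad
\operatorname{tr}(W_\nu\sigma)=\frac{\operatorname{tr}[M_t\mathbf G_\nu(\sigma\otimes\Omega')]}{\operatorname{tr}[M_t(\omega_0\otimes\Omega')]},\qquad
Z_\nu=W_\nu-\operatorname{tr}(W_\nu\omega_0)E .
$$
The operator $Z_\nu$ describes how (8) depends on the labels of copy $i$. Let $\mathbb E_i$ and $\Pr_i$ denote conditioning on $i$ being marked, and put
$$
e_i(r)=\sum_\nu\mathbb E_i\Big[\|\operatorname{Im}Z_\nu\|^2+\mathbf 1_{\tau_i=R}\|Z_\nu\|^2\Big].
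$$

The first lemma says that the losses of the different copies add up.

**Lemma 4.** *For every $r$,*
$$
\sum_{i=1}^Ne_i(r)\le C\sum_\nu\mathcal E(G_\nu,g_\nu).
$$

The second says that the loss of a copy can be offset only by terms involving two laboratories.

**Lemma 5.** *Let $\phi_k=f_k+f_k'$ and $\Phi(r)=\sum_{k<l}\mathbb E_i[\phi_k(r_k)\phi_l(r_l)]$. Then*
$$
\sum_k\mathbb E_if_k(r_k)\le C\,[e_i(r)+\Phi(r)],\tag{10}
$$
$$
\Pr\nolimits_i(\tau_i=R)\le C\,[e_i(r)+\Phi(r)].\tag{11}
$$

The constants do not depend on $\eta$. The lemmas are proved in appendices A and B.

### 6.2. Proof of the main result

Let $\epsilon_i$ be the integral of $e_i$ over $[0,\frac34]^m$. By (9), almost surely
$$
\int_0^{1/4}\phi_k\le2\eta^2.\tag{12}
$$
Integrating (11) over $[0,\frac14]^m$ gives
$$
\Pr\nolimits_i(\tau_i=R)\le C\epsilon_i+C\eta^4.\tag{13}
$$

Now fix $k$ and put $F=\mathbb E_if_k$. Integrate (10) over $r_l\in[0,\frac14]$ for all $l\ne k$, and call the corresponding integral of $e_i$ by the name $\bar e(r_k)$. By (12),
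$$
F\le C\bar e+C\eta^2(F+F')+C\eta^4 .
$$
For small $\eta$ the term $C\eta^2F$ can be absorbed. Since $F'\ge0$, there is a fixed constant $C_1$ such that, with $\kappa=C_1\eta^2$,
$$
F-\kappa F'\le C\bar e+C\eta^4 .
$$
Multiply by $\kappa^{-1}e^{-(r_k-1/2)/\kappa}$ and integrate over $[\frac12,\frac34]$. The result is
$$
F(\tfrac12)\le e^{-1/(4\kappa)}F(\tfrac34)+C\eta^{-2}\epsilon_i+C\eta^4\le C\eta^{-2}\epsilon_i+C\eta^4 .
$$
If $\tau_i<R$ then $V_i(\tau_i)=\eta^2$. Summing the last bound over $k$ and using (9) therefore gives
$$
\eta^2\Pr\nolimits_i(\tau_i<R)\le C\eta^{-2}\epsilon_i+C\eta^4 .
$$
Together with (13), this shows that
$$
1\le C\eta^{-4}\epsilon_i+C\eta^2 .
$$
Fix $\eta$ so small that the last term is at most $1/2$. Then $\epsilon_i\ge1/C$ for every $i$. Integrating lemma 4 over $r$ proves (3).

Finally let $\rho=\rho(\theta)$ with $\theta$ near $\theta_0$, and put $D_\nu=G_\nu-\lambda_\nu(\theta)$. Reporting the constant $N\operatorname{tr}\rho D_\nu$ for $\mathbf D_\nu$ has squared error at most $N\|D_\nu\|^2$, whatever the measurement. By (1), (3) and the triangle inequality,
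$$
\big(\operatorname{tr}[H(\theta)-I(\theta,M)/N]\big)^{1/2}\ge C^{-1/2}-\Big(\sum_\nu\|D_\nu\|^2\Big)^{1/2}.
$$
The SLD are continuous in $\theta$, so (2) follows. The "if" part for one parameter is lemma 1 combined with (1). ∎

## 7. Estimation of the spectrum and of the depolarizing channel

Let $\{|e\rangle\}$ be an orthonormal basis of $\mathcal H$, and consider the model
$$
\rho(p)=\sum_ep_e|e\rangle\langle e|,\qquad p_e>0 .
$$
The basis is taken to be known, which only strengthens the impossibility statement. Call it *locally measurable* if it can be measured on one copy by a finite sequence of local projective measurements with broadcast outcomes.

**Theorem 6.** *If $\rho(p)\in\mathcal S^\circ$, then LOCC attains the QCRB for the spectrum at $p$ if and only if the basis is locally measurable. If $\rho(p)$ is distillable, LOCC always attains it.*

*Proof.* The SLD and the identity span all operators that are diagonal in the basis. The distillable case follows from lemma 2. If the basis is locally measurable, measuring every copy in it gives $\mathcal E=0$.

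By theorem 3 it remains to show that the basis is locally measurable whenever its projectors are locally reducible. Use induction on the dimension. If at most one laboratory has dimension above one, that laboratory measures the basis. Otherwise there is a local projector $P$ as in case 2 of the definition; in case 1 any nontrivial local projector will do. It commutes with the interaction part of each $|e\rangle\langle e|$, so
$$
P|e\rangle\langle e|(1-P)=K_e\otimes1 ,
$$
where the identity acts on the other laboratories. The left side has rank at most one, while a nonzero right side has rank at least two. So both vanish, and each $|e\rangle$ lies in the range of $P$ or of $1-P$.

On each range, the basis projectors differ from the restricted interaction parts by additive operators. They are therefore locally reducible again. Measure $P$ and apply the induction hypothesis. ∎

As an example, take the nine "domino" product states of two qutrits, which Bennett et al. (1999) showed cannot be distinguished by LOCC. Every mixture of them with positive weights lies in $\mathcal S^\circ$, being a positive multiple of the identity plus a separable operator. The measurement in the eigenbasis is separable and attains the QCRB on one copy. By theorems 3 and 6, LOCC loses a fixed amount of information per copy, however many copies are processed together.

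For two qubits, or a qubit and a qutrit, a state with positive partial transpose is separable and any other state is distillable (Horodecki et al. 1996, 1997). If $\rho$ and its partial transpose are invertible, $\rho$ is therefore either in $\mathcal S^\circ$ or distillable. Both the spectrum problem and all one-parameter problems are then decided. For two qubits the answer is explicit.

**Corollary 7.** *Consider a one-parameter two-qubit model with SLD $\lambda$, at a state that is invertible and has an invertible partial transpose. LOCC attains the QCRB there if and only if the state is entangled or the matrix $\operatorname{tr}(\lambda\,\sigma_a\otimes\sigma_b)$ has rank at most one.*

Next consider the depolarizing channel $\sigma\mapsto\theta\sigma+(1-\theta)1/d$, with $d\ge2$. A sender and a receiver without prior entanglement use it $N$ times, with arbitrary LOCC between the uses. Its Choi state is
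$$
\rho(\theta)=\theta\,|\Psi\rangle\langle\Psi|+(1-\theta)1/d^2,
$$
where $\Psi$ is maximally entangled. The channel can produce this state, and teleportation through the state reproduces the channel (Bennett et al. 1996). So the available strategies are exactly the LOCC measurements on $\rho(\theta)^{\otimes N}$. The quantum Fisher information $H(\theta)$ of the Choi state is the optimum per use when a reference system can be measured jointly with the output (Fujiwara and Imai 2003).

**Corollary 8.** *A distant sender and receiver can asymptotically attain $H(\theta)$ per use if $1/(d+1)<\theta<1$. They cannot if $-1/(d^2-1)<\theta<1/(d+1)$.*

*Proof.* The state is distillable in the first range and separable in the closure of the second (Horodecki and Horodecki 1999). The second range contains the maximally mixed state, so by convexity it lies in $\mathcal S^\circ$. The interaction part of the SLD is a nonzero multiple of $|\Psi\rangle\langle\Psi|-1/d^2$, which commutes with no nontrivial local projector. Apply lemma 2 and theorem 3. ∎

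## 8. Conclusions

The attainability of the QCRB by distant laboratories has been studied, with no limit on the copies processed together or on the rounds of communication. For one-parameter models and for the spectrum, the outcome is as follows.

1. In the interior of the separable states, the bound is attained exactly when the SLD are locally reducible. For the spectrum this means that LOCC on one copy already measures the eigenbasis.
2. At invertible distillable states, the bound is always attained.

The argument does not give a criterion on the boundary of the separable set, which includes the point $\theta=1/(d+1)$ above, or at entangled states that are not distillable. For general models with several parameters it gives only a necessary condition. The gap $\gamma$ is shown to be positive, but its best value is not determined.

## Appendix A. Proof of lemma 4

Fix $r$ and $\nu$, and give the observer more information. At the start, the observer sees all $U_j^k$ and all labels $x^k_j$ with $U^k_j\le r_k$. The marked copies are then treated in the order $\prec$. When copy $i$ is treated, the record has been read up to $\tau_i$, and the labels $x_i^k$ with $U_i^k\le r_k+\frac14$ are disclosed.

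The observer's knowledge increases throughout, so the conditional mean of $u_\nu-g_{\nu,\xi}$ is a martingale. Let $J_i$ be its jump at the disclosure for copy $i$, with $J_i=0$ for unmarked copies. Orthogonality of martingale increments and (7) give
$$
\sum_i\mathbb E|J_i|^2\le\mathcal E(G_\nu,g_\nu).\tag{14}
$$

Suppose that $i$ is marked and that $r_k<U_i^k\le r_k+\frac14$ for all $k$. Given that $i$ is marked, this has probability $4^{-m}$ and is independent of $\tau_i$ and $Z_\nu$. The fine labels known just before the disclosure are then exactly those in the sets $S_k$, and all fine labels $x=(x_i^1,\dots,x_i^m)$ of copy $i$ are disclosed at once.

Put $\sigma_x=\bigotimes_k\alpha^k_{0,x_i^k}$. By (8), the conditional mean of $u_\nu$ jumps by
$$
\frac{\operatorname{tr}(W_\nu\sigma_x)}{\operatorname{tr}(E\sigma_x)}-\operatorname{tr}(W_\nu\omega_0)=\frac{\operatorname{tr}(Z_\nu\sigma_x)}{\operatorname{tr}(E\sigma_x)} .
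$$
This number has the same imaginary part as $J_i$, because $g_{\nu,\xi}$ is real. It equals $J_i$ when $\tau_i=R$, because $\xi$ is then known.

The conditional probability of $x$ is its prior probability times $\operatorname{tr}(E\sigma_x)$. By (6) this factor lies between $2^{-m}$ and $2^m$. The $\sigma_x$ are Hermitian and span the operators on $\mathcal K$. So the conditional mean of $|J_i|^2$ is at least
$$
C^{-1}\big(\|\operatorname{Im}Z_\nu\|^2+\mathbf 1_{\tau_i=R}\|Z_\nu\|^2\big).
$$
A copy is marked with the fixed probability $w_0$. Insert the bound in (14) and sum over $\nu$. ∎

## Appendix B. Proof of lemma 5

**1. Influence of another copy.** For $j\ne i$, let $a_k^{j}=a_k(S_k\setminus\{j\})$. Let $a_k^{j,x}$ be $a_k(S_k\cup\{j\})$ evaluated at $x_j^k=x$. Put
$$
h_{jk}^2=\sum_x\|a_k^{j,x}-a_k^{j}\|^2,\qquad v_k=\|b_k\|^2+\sum_{j\ne i}h_{jk}^2 .
$$
Note that $h_{jk}\le C$. Differentiating the probability of each set $S_k$, and using the martingale property, gives
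$$
f_k'(r_k)=\sum_{j\ne i}\mathbb E\big[\|a_k(S_k\cup\{j\})-a_k^{j}\|^2\,\big|\,\mathcal F_{\tau_i}\big].
$$
By (6), every value of $x_j^k$ has conditional probability at least $1/C$, whichever other labels are known. Hence $\mathbb E[v_k|\mathcal F_{\tau_i}]\le C\phi_k(r_k)$. The $v_k$ are independent given $\mathcal F_{\tau_i}$, so
$$
\sum_{k<l}\mathbb E_i[v_kv_l]\le C\,\Phi(r).\tag{15}
$$

**2. Removing the terms that change one factor.** On operators on $\mathcal K_k$ define
$$
\mu_k(X)=\operatorname{tr}(\alpha_0^kX)\,a_k,\qquad\pi_k=\mathrm{id}-\mu_k .
$$
With $B$ ranging over sets of laboratories, put
$$
\Pi=\sum_{|B|\ge2}\ \bigotimes_{k\in B}\pi_k\otimes\bigotimes_{k\notin B}\mu_k .
$$
The map $\Pi$ has norm at most $C$ and commutes with taking adjoints. Since $\pi_k(a_k)=0$, it annihilates every product operator that differs from $E$ in at most one factor. When all $a_k=1$, it takes the interaction part.

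Expand $W_\nu$ into one term for each copy in $\mathbf G_\nu$. On marked copies use (4). The operators $A_\nu$ produce terms that differ from $E$ in one factor, and $\Pi$ removes them. What is left of copy $i$ is $E\Gamma_\nu$.

What is left of a copy $j\ne i$ is a sum of at most $C$ products. In each product, the state of copy $j$ in laboratory $k$ is replaced by a bounded operator on the support of $\alpha^k_{c_j}$. That operator is a combination of the $\alpha^k_{c_j,x}$ with bounded coefficients. By (6), the $k$th factor of the product is then a combination of the $a_k^{j,x}$ with bounded coefficients.

The operator $a_k$ is either $a_k^j$ or one of the $a_k^{j,x}$. So the $k$th factor equals $z\,a_k+O(h_{jk})$, with $|z|\le C$. After $\Pi$ is applied, only terms with at least two remainders survive. The Cauchy–Schwarz inequality for the sum over $j$ gives
$$
\big\|\Pi Z_\nu-\Pi(E\Gamma_\nu)\big\|\le C\sum_{k<l}\sum_{j\ne i}h_{jk}h_{jl}\le C\sum_{k<l}\sqrt{v_kv_l}.\tag{16}
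$$

**3. The term of copy $i$.** The operator $\Pi(E\Gamma_\nu)$ is a fixed polynomial in the bounded variables $b_1,\dots,b_m$, and it equals $\Gamma_\nu$ at zero. Hence
$$
\|\Pi(E\Gamma_\nu)-\Gamma_\nu\|\le C\sum_k\|b_k\|.\tag{17}
$$
Its imaginary part is $\Pi([E,\Gamma_\nu])/2i$. Suppose that only $b_k$ is nonzero. Then $[E,\Gamma_\nu]=[b_k,\Gamma_\nu]$. This operator has zero partial trace over laboratory $k$ and no additive part, so $\Pi$ leaves it unchanged.

The polynomial $\operatorname{Im}\Pi(E\Gamma_\nu)-\sum_k[b_k,\Gamma_\nu]/2i$ thus vanishes whenever at most one $b_k$ is nonzero. Each of its monomials involves at least two laboratories, so it is bounded by $C\sum_{k<l}\|b_k\|\|b_l\|$. With (16) this gives
$$
\Big\|\sum_k[b_k,\Gamma_\nu]\Big\|^2\le C\|\operatorname{Im}Z_\nu\|^2+C\sum_{k<l}v_kv_l .\tag{18}
$$

**4. Different laboratories are uncorrelated.** For $k\ne l$, the number
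$$
\operatorname{tr}\big[(a_k\otimes a_l)(\alpha^k_{0,x}\otimes\alpha^l_{0,y})\big]
$$
is the ratio of the posterior to the prior probability that $(x_i^k,x_i^l)=(x,y)$. Its mean is one. Therefore $\mathbb E_i[a_k\otimes a_l]=1$, and likewise $\mathbb E_ia_k=1$. It follows that $\mathbb E_i[b_k\otimes b_l]=0$, so the cross terms on the left of (18) have mean zero. Take expectations in (18), sum over $\nu$, and use (5) and (15). This proves (10).

**5. Copies stopped only at the end.** By (16) and (17),
$$
\sum_\nu\|\Gamma_\nu\|^2\le C\Big[\sum_\nu\|Z_\nu\|^2+\sum_k\|b_k\|^2+\sum_{k<l}v_kv_l\Big].
$$
The left side is a positive constant. Multiply by $\mathbf 1_{\tau_i=R}$, take expectations, and use (10) and (15). This proves (11). ∎
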